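\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage[parfill]{parskip}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{palatino}
\usepackage[english]{babel}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{conjecture}[theorem]{Conjecture}
\newtheorem{problem}[theorem]{Problem}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ind}{\mathbf{I}}
\DeclareMathOperator{\per}{per}
\DeclareMathOperator{\capa}{Cap}

\title{On van der Waerden's inequality in stochastic order:\\ evenly coloured dice and coalescing random walks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Roll $m$ independent, possibly biased, dice that have been painted with $n$ colours, and let $X$ be the number of colours that show. Call the colouring even if all colours are expected to show equally often. Which even colouring shows the fewest colours? We prove that $X$ is stochastically smallest when every die is uniform on all $n$ colours, and only then. For $m=n$, the comparison at the single value $X=n$ is van der Waerden's inequality for the permanent. Our main result extends the comparison to any number of successive rolls. It implies that, for coalescing random walks that start from all states of a finite doubly stochastic Markov chain and move simultaneously in discrete time, the number of surviving walks is at each time stochastically at least the number of ancestors in the Wright--Fisher model of the same size. We also show that, for every finite Markov chain and every fixed starting set, the number of surviving walks has log-concave upper tail probabilities. The proofs combine Gurvits's capacity inequality with a class of set functions that have Lorentzian generating polynomials and are closed under rolling dice.
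\end{abstract}

\noindent\emph{Keywords}: randomly oriented hypergraphs; permanent; stochastic order; coalescing random walks; Lorentzian polynomials

\section{Prologue and main results}\label{sec:1}

The sides of $m$ independent dice are painted with colours from $[n]=\{1,\dots,n\}$. The dice may be biased and need not be alike. Die $i$ shows a random colour $\xi_i$, and the configuration is described by the $m\times n$ stochastic matrix $A$ with entries $a_{iv}=\PP(\xi_i=v)$. We are interested in the distribution of
\[ X_A=|\{\xi_1,\dots,\xi_m\}|, \]
the number of colours that show. We say that $A$ is \emph{even} if each of its columns sums to $m/n$. The simplest even matrix, denoted $J$, has all entries equal to $1/n$. The variable $X_J$ has the classical occupancy distribution.

Fair dice that carry $r$ different colours each can be viewed as the edges of an $r$-uniform multi-hypergraph on $[n]$. A roll orients every edge towards one of its vertices, $X_A$ counts the vertices of non-zero in-degree, and $A$ is even precisely when the hypergraph is regular. Extremal questions about this variable were raised by Pelekis and Schauer \cite{PS} and Pelekis \cite{P16}, who bounded its median for coins. Pelekis \cite{P18} then bounded its Shannon entropy and proposed the most even colourings as the extremal ones. We ask how the entire distribution of $X_A$ behaves on the even colourings.

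When $m=n$, one value of this distribution is the subject of a famous theorem. In this case the even matrices are the doubly stochastic ones, and $\PP(X_A=n)$ is the permanent of $A$. The following was conjectured by van der Waerden in 1926.

\begin{theorem}[Egorychev \cite{Eg}, Falikman \cite{Fa}]\label{thm:EF}
If $A$ is an $n\times n$ doubly stochastic matrix, then $\per(A)\ge n!/n^n$. Equality holds only for $A=J$.
\end{theorem}

The statement about equality is due to Egorychev. Thus uniform dice are the least likely to show all colours. They also show the fewest colours on average, by the inequality of arithmetic and geometric means (AM--GM). This suggests the following question.

\begin{problem}\label{prob}
Fix $m$, $n$ and $k$. Which even $m\times n$ matrix $A$ minimizes $\PP(X_A\ge k)$?
\end{problem}

The answer does not depend on $k$.

\begin{theorem}\label{thm:one}
Let $A$ be an even $m\times n$ stochastic matrix. Then
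\[ \PP(X_A\ge k)\ge \PP(X_J\ge k)\quad\text{for every integer } k . \]
If $2\le k\le\min(m,n)$, then equality holds only for $A=J$.
\end{theorem}

In particular, the bound holds for every regular uniform hypergraph with $n$ vertices and $m$ edges. It does not involve $r$, and we do not claim that it is optimal for a fixed $r<n$. Without evenness, replacing every die by the average die need not decrease $X_A$ stochastically. For example, if two dice always show colour $1$ and a third shows $2$ or $3$ with equal probability, then $X_A=2$, whereas three copies of the average die may show three colours.

The inequality in Theorem~\ref{thm:one} is a case of a statement about the whole in-degree sequence. Let $N_A\in\mathbb{Z}_{\ge0}^n$ be the vector that records how many times each colour shows. A set $\Lambda\subset\mathbb{Z}_{\ge0}^n$ of vectors with sum $m$ is \emph{M-convex} if, whenever $\alpha,\beta\in\Lambda$ and $\alpha_u>\beta_u$, there is $v$ with $\alpha_v<\beta_v$ and $\alpha-e_u+e_v\in\Lambda$. Here $e_u$ denotes a standard unit vector.

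\begin{theorem}\label{thm:Mconvex}
Let $A$ be an even $m\times n$ stochastic matrix. Let $\Lambda$ be an M-convex set of vectors with sum $m$ that is invariant under a transitive group of permutations of $[n]$. Then
\[ \PP(N_A\in\Lambda)\ge\PP(N_J\in\Lambda). \]
\end{theorem}

One may take for $\Lambda$ the integer vectors majorized by a given one, or those with all entries at most $b$ (see \cite[Chapter 4]{Mu} for M-convex sets). So the largest in-degree is stochastically largest for $J$. For $n=2$ this is a case of a theorem of Hoeffding \cite{Ho}. One may also take the vectors whose support has rank at least $k$ in a matroid on $[n]$ with a transitive automorphism group.

Our main result concerns repeated rolls. When there are as many dice as colours, a roll is a random map from $[n]$ to itself, and the colours that show can be used to select the dice for the next roll. More generally, let $A_t$ be an $n_{t-1}\times n_t$ stochastic matrix for $t=1,\dots,T$. Let the variables $\xi^t_i$ be independent, with $\xi^t_i$ distributed according to row $i$ of $A_t$. Given $R_0\subset[n_0]$, independent of these variables, put
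\begin{equation}\label{eq:process}
R_t=\{\xi^t_i: i\in R_{t-1}\}\quad\text{and}\quad X_t=|R_t| .
\end{equation}
This is a system of \emph{coalescing random walks}: the walks move simultaneously, and they merge when they land on the same state. It is also the genealogy of a population whose members choose their parents independently. Evenness then says that all members of a generation have the same expected number of children.

If every $A_t$ has constant entries, we obtain the Wright--Fisher model, and we write $X^*_t$ in place of $X_t$. The sequence $X_t^*$ is a Markov chain. Its step at time $t$ leads from $j$ to $\ell$ with probability $K_{n_t}(j,\ell)$, where
\[ K_n(j,\ell)=\binom{n}{\ell}\frac{s(j,\ell)}{n^j} \]
and $s(j,\ell)$ is the number of surjections from $[j]$ to $[\ell]$.

\begin{theorem}\label{thm:many}
Let $A_1,\dots,A_T$ be even, let $1\le j\le n_0$, and let $R_0$ be a uniformly random $j$-element subset of $[n_0]$. Let $X_0^*=j$. Then, for all integers $k_1,\dots,k_T$,
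\begin{equation}\label{eq:many}
\PP(X_1\ge k_1,\dots,X_T\ge k_T)\ \ge\ \PP(X^*_1\ge k_1,\dots,X^*_T\ge k_T).
\end{equation}
Moreover, if $j=n_0=\dots=n_T=n$ and $2\le k\le n$, then $\PP(X_T\ge k)=\PP(X^*_T\ge k)$ holds only when $A_1=\dots=A_T=J$.
\end{theorem}

In other words, no doubly stochastic chain, reversible or not, makes the walks merge faster than the uniform chain does, even if it is allowed to change with time. Theorem~\ref{thm:many} does not follow by applying Theorem~\ref{thm:one} repeatedly. After the first roll the selected dice are no longer evenly coloured, and in general $X_t$ is not a Markov chain.

Some boundary cases are classical. For a single square matrix and $k_1=j$, inequality \eqref{eq:many} is Tverberg's conjecture on sums of subpermanents, proved by Friedland \cite{Fr}. For $j=n_0$, the comparisons of $\EE X_T$ and of $\PP(X_T\ge2)$ can also be derived from Hoeffding's inequality for convex functions \cite{Ho}, applied to the number of walks that end at a given state. Work on coalescing walks over general graphs and chains, such as \cite{CEOR,KMS,Ol}, has concentrated on the order of magnitude of the coalescence time and on limit laws. In contrast, \eqref{eq:many} is exact for all sizes and times.

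The same method gives information on the shape of the distribution, and for this evenness is not needed.

\begin{theorem}\label{thm:lc}
Let $A_1,\dots,A_T$ be arbitrary stochastic matrices of compatible sizes and let $R_0$ be a fixed set. Then
\[ \PP(X_T\ge k)^2\ge\PP(X_T\ge k-1)\,\PP(X_T\ge k+1)\quad\text{for every integer }k. \]
The same holds, at any fixed time, for the number of coalescing walks of a continuous-time Markov chain on a finite set, started from a fixed set of states.
\end{theorem}

Taking $T=1$, we see that the number of vertices with zero in-degree in any randomly oriented hypergraph has a log-concave distribution function. The analogous statement for the other tail is false. Let each of $m$ dice show a common colour with probability $1/m$, and a colour of its own otherwise. As $m\to\infty$, the probabilities that $X_A$ is at most $m$, $m-1$ and $m-2$ tend to $1$, $1-\frac2e$ and $1-\frac5{2e}$, and $(1-\frac2e)^2<1-\frac5{2e}$. Consequently the point probabilities of $X_A$ need not be log-concave either.

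Our proofs follow the capacity method, which Gurvits \cite{Gu08} introduced to prove Theorem~\ref{thm:EF} and extended to strongly log-concave polynomials in \cite{Gu09}. We use the theory of these polynomials as developed by Br\"and\'en and Huh \cite{BH}; see also Anari, Liu, Oveis Gharan and Vinzant \cite{ALOV}. The idea of placing the permanent conjecture in a larger family of inequalities goes back at least to Gleason \cite{Gl}. The closest recent result that we know is due to Kova\v{c}evi\'c \cite[Theorem 5.1]{Ko}. He used the log-concavity of the polynomials that express upper tails of the rank to show that, among \emph{identically distributed} samples from a transitive matroid, the uniform sample has the stochastically \emph{largest} rank. Theorem~\ref{thm:Mconvex} shows that it has the \emph{smallest} rank among independent samples whose average law is uniform.

Given these tools, the inequalities for one roll have a short proof. The main new step is Lemma~\ref{lem:closure}, which shows that the required log-concavity survives a roll, although the roll forgets how often each colour appeared.

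Section~\ref{sec:2} contains the proofs of Theorems~\ref{thm:one} and~\ref{thm:Mconvex}. Theorem~\ref{thm:many} is proved in Section~\ref{sec:3} and Theorem~\ref{thm:lc} in Section~\ref{sec:4}. In Section~\ref{sec:5} we propose a strengthening of Theorem~\ref{thm:one}.

\section{Proof of Theorems~\ref{thm:one} and~\ref{thm:Mconvex}}\label{sec:2}

We write $\one$ for the all-ones vector and $\ind$ for an indicator, and we put $x^\alpha=\prod_v x_v^{\alpha_v}$, $\alpha!=\prod_v\alpha_v!$ and $x^S=\prod_{v\in S}x_v$. \emph{Lorentzian polynomials} form a class of homogeneous polynomials with non-negative coefficients, which includes all such polynomials of degree at most one. We need only the following facts from \cite{BH}.

\begin{itemize}
\item[(L1)] A quadratic form with non-negative coefficients is Lorentzian if and only if its matrix has at most one positive eigenvalue. A form of degree $d\ge2$ in which every monomial of degree $d$ has a positive coefficient is Lorentzian if all its partial derivatives of order $d-2$ are. (Theorem 2.25.)
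\item[(L2)] The class is closed under limits, linear substitutions with non-negative coefficients, derivatives in non-negative directions, and products. (Definition 2.1, Theorem 2.10, Corollaries 2.11 and 2.32.)
\item[(L3)] If $g$ is Lorentzian of degree $d\ge1$, then $g^{1/d}$ is concave on the non-negative orthant. (Theorem 2.30 and Proposition 2.33.)
\item[(L4)] If $\Lambda$ is M-convex, then $\sum_{\alpha\in\Lambda}x^\alpha/\alpha!$ is Lorentzian. (Theorem 3.10.)
\end{itemize}

The \emph{capacity} of a form $F$ of degree $m$ in $m$ variables is
\[ \capa(F)=\inf_{z_1,\dots,z_m>0}\frac{F(z)}{z_1\cdots z_m}. \]
The next result is \cite[Theorem 3.5]{Gu09}. It is stated there for strongly log-concave forms, which are the Lorentzian ones by \cite[Theorem 2.30]{BH}.

\begin{theorem}[Gurvits]\label{thm:G}
If $F$ is Lorentzian of degree $m$ in $m$ variables, then the coefficient of $z_1\cdots z_m$ in $F$ is at least $\frac{m!}{m^m}\capa(F)$.
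\end{theorem}

Evenness enters through the following estimate. Suppose that $A$ is even and $z\in(0,\infty)^m$. The weighted AM--GM inequality gives $(A^{\mathsf T}z)_v\ge\frac mn\prod_i z_i^{na_{iv}/m}$ for each $v$. Since the rows of $A$ sum to one, it follows that
\begin{equation}\label{eq:amgm}
\prod_{v=1}^n (A^{\mathsf T}z)_v^{1/n}\ \ge\ \frac mn\prod_{i=1}^m z_i^{1/m}.
\end{equation}

We first restate Theorem~\ref{thm:G} in terms of dice. The device of multiplying by a power of $z_1+\dots+z_m$ is taken from Friedland and Gurvits \cite{FG}.

\begin{lemma}\label{lem:transfer}
Let $A$ be an even $m\times n$ stochastic matrix, let $1\le j\le m$ and let $\kappa\ge0$. Let $G:[n]^j\to[0,\infty)$ be symmetric in its arguments. Suppose that
\[ g(x)=\sum_{v_1,\dots,v_j\in[n]}G(v_1,\dots,v_j)\,x_{v_1}\cdots x_{v_j} \]
is Lorentzian, and that $g(x)\ge\kappa n^j$ for all positive $x$ with $x_1\cdots x_n=1$. Then, for all positive $y$ with $y_1\cdots y_m=1$,
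\[ \binom mj^{-1}\sum_{S\subset[m],\,|S|=j}y^S\;\EE\, G\big((\xi_i)_{i\in S}\big)\ \ge\ \kappa . \]
\end{lemma}

\begin{proof}
Put $h(z)=g(A^{\mathsf T}z)$. For $|S|=j$, each of the $j!$ orderings of $S$ contributes $\EE\,G((\xi_i)_{i\in S})$ to the coefficient of $z^S$ in $h$. By homogeneity and \eqref{eq:amgm},
\[ h(z)\ge\kappa n^j\prod_v (A^{\mathsf T}z)_v^{j/n}\ge\kappa m^j\prod_i z_i^{j/m}. \]
The polynomial
\[ F(z)=h(y_1z_1,\dots,y_mz_m)\,(z_1+\dots+z_m)^{m-j} \]
is Lorentzian by (L2). Applying AM--GM to its last factor, we get $F(z)\ge\kappa m^m z_1\cdots z_m$. Its coefficient of $z_1\cdots z_m$ equals
\[ j!\,(m-j)!\sum_{|S|=j}y^S\;\EE\,G\big((\xi_i)_{i\in S}\big), \]
and by Theorem~\ref{thm:G} this is at least $m!\,\kappa$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:Mconvex}]
Let $G(v_1,\dots,v_m)$ be the indicator that the vector of multiplicities of $v_1,\dots,v_m$ lies in $\Lambda$. The corresponding polynomial
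\[ g(x)=\sum_{\alpha\in\Lambda}\frac{m!}{\alpha!}\,x^\alpha \]
is Lorentzian by (L4), and $g(\one)=n^m\,\PP(N_J\in\Lambda)$. By transitivity, the vector $\sum_{\alpha\in\Lambda}\frac{m!}{\alpha!}\alpha$ is a multiple of $\one$. Hence, for positive $x$ with $x_1\cdots x_n=1$,
\begin{equation}\label{eq:gap}
g(x)-g(\one)=\sum_{\alpha\in\Lambda}\frac{m!}{\alpha!}\big(x^\alpha-1-\ln x^\alpha\big)\ge0 .
\end{equation}
Now apply Lemma~\ref{lem:transfer} with $j=m$ and $\kappa=\PP(N_J\in\Lambda)$.
\end{proof}

For the rest of this section fix $k$ with $2\le k\le\min(m,n)$. For other values of $k$, Theorem~\ref{thm:one} is trivial. Let $\Lambda_k$ consist of the vectors in $\mathbb{Z}_{\ge0}^n$ that have sum $m$ and at least $k$ non-zero entries. This is the Minkowski sum of two M-convex sets, namely the $0/1$ vectors with sum $k$ and the non-negative integer vectors with sum $m-k$. It is therefore M-convex \cite[Chapter 4]{Mu}. Let $g$ be the above polynomial for $\Lambda=\Lambda_k$. For an even matrix $A$, set
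\[ p=\PP(X_J\ge k)>0\quad\text{and}\quad F(z)=g(A^{\mathsf T}z). \]
We have seen that $F$ is Lorentzian, that $F(z)\ge m^mp\,z_1\cdots z_m$, and that its coefficient of $z_1\cdots z_m$ is $m!\,\PP(X_A\ge k)$. Also $F(\one)=g(\frac mn\one)=m^mp$.

Uniqueness of minimizers in capacity inequalities is studied in general by Gurvits and Leake \cite{GL}. In our setting there is a direct argument, based on the next lemma.

\begin{lemma}\label{lem:coercive}
Suppose that $k$, $m$ and $n$ are not all equal. If $F(z)/(z_1\cdots z_m)\to m^mp$ along a sequence of positive vectors $z$, then $z_i/z_l\to1$ for all $i,l\in[m]$.
\end{lemma}

\begin{proof}
Rescale so that $z_1+\dots+z_m=m$, and write $A^{\mathsf T}z=\gamma x$ with $\gamma>0$ and $x_1\cdots x_n=1$. By \eqref{eq:amgm} and \eqref{eq:gap},
\[ \frac{F(z)}{z_1\cdots z_m}\ge\Big(\frac mn\Big)^m g(x)\ge\Big(\frac mn\Big)^m g(\one)=m^mp . \]
Thus $g(x)\to g(\one)$, and \eqref{eq:gap} gives $x^\alpha\to1$ for every $\alpha\in\Lambda_k$.

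The set $\Lambda_k$ contains all rearrangements of the vector $(m-k+1,1,\dots,1,0,\dots,0)$ with $k$ non-zero entries. By assumption this vector is not constant. Comparing two rearrangements that differ by an exchange of unequal entries in positions $u$ and $v$, we obtain $x_u/x_v\to1$. The entries of $A^{\mathsf T}z$ sum to $m$, so $A^{\mathsf T}z\to\frac mn\one$ and $F(z)\to m^mp$. Therefore $z_1\cdots z_m\to1$. Together with $z_1+\dots+z_m=m$, this forces $z\to\one$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
The inequality is Theorem~\ref{thm:Mconvex} for $\Lambda_k$. Suppose that equality holds. If $k=m=n$, then $A=J$ by Theorem~\ref{thm:EF}, so we may assume that Lemma~\ref{lem:coercive} applies. Since the order of the rows is immaterial, it suffices to show that the last row $a_m$ of $A$ equals $\frac1n\one$.

The polynomial $F_1(y)=\frac{\partial F}{\partial z_m}(y,0)$ is Lorentzian of degree $m-1$ in $m-1$ variables, and its coefficient of $y_1\cdots y_{m-1}$ is $m!\,p$. By Theorem~\ref{thm:G},
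\begin{equation}\label{eq:capF1}
\capa(F_1)\le m(m-1)^{m-1}p<m^mp .
\end{equation}
Choose positive vectors $y^{(\nu)}$, each with product of entries equal to $1$, such that $F_1(y^{(\nu)})\to\capa(F_1)$. Put $q_\nu(t)=F(y^{(\nu)},t)$. Then $q_\nu'(0)=F_1(y^{(\nu)})$ and $q_\nu(t)\ge m^mp\,t$ for $t\ge0$. If $q_\nu(0)=0$, then $q'_\nu(0)\ge m^mp$, which \eqref{eq:capF1} rules out for large $\nu$. So we may assume that $q_\nu(0)>0$. By (L3),
\[ q_\nu(t)\le q_\nu(0)\Big(1+\frac{t\,q_\nu'(0)}{m\,q_\nu(0)}\Big)^m\quad\text{for } t\ge0 . \]
As $q_\nu$ is unbounded, $q'_\nu(0)>0$. At the point $t_\nu=\frac{m\,q_\nu(0)}{(m-1)\,q'_\nu(0)}$ we find
\[ m^mp\le\frac{q_\nu(t_\nu)}{t_\nu}\le\Big(\frac m{m-1}\Big)^{m-1}q'_\nu(0). \]
By \eqref{eq:capF1}, the limit of the right-hand side is at most $m^mp$. Hence $q'_\nu(0)\to m(m-1)^{m-1}p$ and $q_\nu(t_\nu)/t_\nu\to m^mp$. Lemma~\ref{lem:coercive} now gives $(y^{(\nu)},t_\nu)\to\one$.

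Passing to the limit, and using the definition of $t_\nu$, we see that $q(t)=F(1,\dots,1,t)$ satisfies
\[ q'(0)=m(m-1)^{m-1}p,\qquad q(0)=(m-1)^mp,\qquad q(1)=m^mp . \]
The tangent line at $0$ of the concave function $q^{1/m}$ is therefore $p^{1/m}(m-1+t)$, and the function meets this line again at $t=1$. So $q(t)=p\,(m-1+t)^m$ on $[0,1]$. Put $\delta=a_m-\frac1n\one$. Since
\[ A^{\mathsf T}(1,\dots,1,t)=(m-1+t)\Big(\frac1n\one-\frac{1-t}{m-1+t}\,\delta\Big), \]
the polynomial $\theta\mapsto g(\frac1n\one+\theta\delta)$ is constant on an interval, and hence everywhere.

Its coefficient of $\theta^2$ is $\binom m2\delta^{\mathsf T}W\delta$, where $W_{uv}=\PP(|O\cup\{u,v\}|\ge k)$ and $O$ is the set of colours shown by $m-2$ uniform dice. All diagonal entries of $W$ are equal. Every off-diagonal entry exceeds them by
\[ \eta=\PP\big(|O\cup\{1\}|=k-1,\ 2\notin O\big). \]
We have $\eta>0$, because $k-2$ of these dice may show the colours $3,\dots,k$ while the others show $1$. The entries of $\delta$ sum to zero, so $0=\delta^{\mathsf T}W\delta=-\eta\sum_v\delta_v^2$. Thus $\delta=0$.
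\end{proof}

\section{Proof of Theorem~\ref{thm:many}}\label{sec:3}

We work backwards in time and regard the probability of meeting the remaining thresholds as a function of the current set of colours. For an $m\times n$ stochastic matrix $A$ and a function $f$ on the subsets of $[n]$, define
\[ (Af)(S)=\EE\, f\big(\{\xi_i:i\in S\}\big),\qquad S\subset[m]. \]
We need a class of functions that is closed under this operation and to which Lemma~\ref{lem:transfer} applies.

Let $V$ be a finite set. Call a function $f$ on the subsets of $V$ \emph{strictly admissible} if it is positive, it is non-decreasing with respect to inclusion, and for every $S\subset V$ the matrix
\[ Q^f_S=\Big(f(S)f(S\cup\{u,v\})-f(S\cup\{u\})f(S\cup\{v\})\Big)_{u,v\in V} \]
is negative semidefinite. On the diagonal, $S\cup\{u,u\}$ means $S\cup\{u\}$. Call $f$ \emph{admissible} if it is a pointwise limit of strictly admissible functions. The constant function $1$ is strictly admissible.

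It is convenient to add a blank colour $\circ$, which $f$ ignores, and to write $V^\circ=V\cup\{\circ\}$ and
\[ M^f_S=\big(f(S\cup\{u,v\})\big)_{u,v\in V^\circ}. \]
For positive $f$, the Schur complement of the $(\circ,\circ)$ entry of $M_S^f$ is $Q^f_S/f(S)$. Hence $Q^f_S$ is negative semidefinite if and only if $M^f_S$ has at most one positive eigenvalue.

\begin{lemma}\label{lem:lor}
If $f$ is admissible, then for every $d\ge1$ the polynomial
\[ g_{f,d}(x)=\sum_{v_1,\dots,v_d\in V^\circ}f(\{v_1,\dots,v_d\})\,x_{v_1}\cdots x_{v_d} \]
is Lorentzian.
\end{lemma}

\begin{proof}
The case $d=1$ is clear, so let $d\ge2$. By (L2) we may assume that $f$ is strictly admissible. Then all coefficients are positive, and
\begin{equation}\label{eq:deriv}
\partial_{v_1}\cdots\partial_{v_{d-2}}\,g_{f,d}(x)=\frac{d!}{2}\;x^{\mathsf T}M^f_{S}\,x,\qquad\text{where } S=\{v_1,\dots,v_{d-2}\}\setminus\{\circ\}.
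\end{equation}
The claim follows from (L1).
\end{proof}

\begin{lemma}\label{lem:closure}
Let $f$ be an admissible function on the subsets of $[n]$.
\begin{itemize}
\item[(a)] For every $m\times n$ stochastic matrix $A$, the function $Af$ is admissible.
\item[(b)] For every integer $k$, the function $S\mapsto\ind[|S|\ge k]\,f(S)$ is admissible.
\end{itemize}
\end{lemma}

\begin{proof}
Both operations are continuous, so we may assume that $f$ is strictly admissible.

(a) Clearly $Af$ is positive and non-decreasing. Fix $S\subset[m]$, and put $O=\{\xi_i:i\in S\}$ and $d=|S|+2$. Regard the rows $a_i$ of $A$ as vectors indexed by $[n]^\circ$, with entry $0$ at $\circ$. Differentiate $g_{f,d}$ once in each direction $a_i$ with $i\in S$. By \eqref{eq:deriv} and independence, the result is $\frac{d!}2x^{\mathsf T}\overline Mx$, where
\[ \overline M=\EE\, M^f_O . \]
By Lemma~\ref{lem:lor}, (L2) and (L1), the matrix $\overline M$ has at most one positive eigenvalue.

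Let $B$ be the matrix with rows $b_i$, $i\in[m]^\circ$, where $b_i=a_i$ for $i\in[m]\setminus S$ and $b_i=e_\circ$ for $i\in S\cup\{\circ\}$. By independence,
\[ (Af)(S\cup\{i,l\})=b_i^{\mathsf T}\,\overline M\,b_l \]
whenever $i\ne l$, and also when $i=l\in S\cup\{\circ\}$. In the remaining case, $i=l\in[m]\setminus S$, the right-hand side rolls die $i$ twice, whereas the left-hand side rolls it once. If $\xi_i'$ is an independent copy of $\xi_i$, then monotonicity gives
\[ (Af)(S\cup\{i\})=\EE f(O\cup\{\xi_i\})\le\EE f(O\cup\{\xi_i,\xi_i'\})=b_i^{\mathsf T}\,\overline M\,b_i . \]
Consequently
\[ M^{Af}_S=B\,\overline M\,B^{\mathsf T}-D \]
for a diagonal matrix $D$ with non-negative entries. If $M_S^{Af}$ were positive definite on a two-dimensional subspace, then $B^{\mathsf T}$ would map this subspace injectively onto one on which $\overline M$ is positive definite. This is impossible, so $Af$ is strictly admissible.

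(b) For $0<\varepsilon<1$ let $w(\ell)=\varepsilon^{\max(k-\ell,0)}$, and put $\tilde f(S)=w(|S|)f(S)$. This function is positive and non-decreasing. Fix $S$ and write $w_i=w(|S|+i)$ for $i=0,1,2$. Then $w_2\ge w_1$ and $w_1^2\ge w_0w_2$. The rows and columns of $Q^{\tilde f}_S$ indexed by elements of $S$ vanish. On the other indices, with $\varphi_u=f(S\cup\{u\})$, comparing entries gives
\[ Q^{\tilde f}_S=w_0w_2\,Q^f_S-(w_1^2-w_0w_2)\,\varphi\varphi^{\mathsf T}-w_0(w_2-w_1)f(S)\operatorname{diag}(\varphi). \]
This matrix is negative semidefinite, so $\tilde f$ is strictly admissible. Now let $\varepsilon\to0$.
\end{proof}

Next we attach a number to each level of a non-negative function $f$ on the subsets of $[n]$. For $1\le \ell\le n$, let
\[ c_\ell(f)=\inf\Big\{\binom n\ell^{-1}\sum_{|S|=\ell}f(S)\,y^S\ :\ y\in(0,\infty)^n,\ y_1\cdots y_n=1\Big\}. \]
Taking $y=\one$ shows that $c_\ell(f)$ is at most the average of $f$ over the $\ell$-element sets. Also $c_n(f)=f([n])$, and $c_\ell(1)=1$ by AM--GM. These numbers obey the Wright--Fisher recursion as an inequality.

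\begin{lemma}\label{lem:step}
Let $f$ be an admissible function on the subsets of $[n]$ and let $A$ be an even $m\times n$ stochastic matrix. Then, for $1\le j\le m$,
\[ c_j(Af)\ \ge\ \sum_{\ell=1}^{\min(j,n)}K_n(j,\ell)\,c_\ell(f). \]
\end{lemma}

\begin{proof}
Denote the right-hand side by $\kappa$. We apply Lemma~\ref{lem:transfer} to $G(v_1,\dots,v_j)=f(\{v_1,\dots,v_j\})$. The corresponding polynomial $g$ is obtained from $g_{f,j}$ by setting $x_\circ=0$, so it is Lorentzian.

Let $x$ be positive with $x_1\cdots x_n=1$. For a set $S\subset[n]$ of size $\ell$, where $1\le\ell\le j$, there are $s(j,\ell)$ sequences $(v_1,\dots,v_j)$ whose set of values is $S$. By symmetry, the geometric mean of their monomials is $(x^S)^{j/\ell}$. We use AM--GM, and then the definition of $c_\ell(f)$ with $y_v=x_v^{j/\ell}$, to obtain
\[ g(x)\ge\sum_\ell s(j,\ell)\sum_{|S|=\ell}f(S)\,(x^S)^{j/\ell}\ge\sum_\ell s(j,\ell)\binom n\ell c_\ell(f)=\kappa n^j . \]
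Since $\EE\,G((\xi_i)_{i\in S})=(Af)(S)$, the conclusion of Lemma~\ref{lem:transfer} is that $c_j(Af)\ge\kappa$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:many}]
Put $k_0=0$, and define functions $f_t$ on the subsets of $[n_t]$ by
\[ f_T(S)=\ind[|S|\ge k_T],\qquad f_t(S)=\ind[|S|\ge k_t]\,(A_{t+1}f_{t+1})(S)\quad(0\le t<T). \]
Thus $f_t(S)$ is the probability that the process started from $S$ at time $t$ meets the thresholds $k_t,\dots,k_T$. The corresponding probabilities for the Wright--Fisher chain satisfy
\[ f^*_T(i)=\ind[i\ge k_T],\qquad f^*_t(i)=\ind[i\ge k_t]\sum_\ell K_{n_{t+1}}(i,\ell)\,f^*_{t+1}(\ell). \]
By Lemma~\ref{lem:closure}, every $f_t$ is admissible. We have $c_i(f_T)=f_T^*(i)$, and Lemma~\ref{lem:step} gives
\begin{equation}\label{eq:rec}
c_i(f_t)\ge\ind[i\ge k_t]\sum_\ell K_{n_{t+1}}(i,\ell)\,c_\ell(f_{t+1}).
\end{equation}
By backward induction, $c_i(f_t)\ge f^*_t(i)$ for all $t$ and $1\le i\le n_t$. The left-hand side of \eqref{eq:many} is the average of $f_0$ over the $j$-element sets. It is therefore at least $c_j(f_0)\ge f_0^*(j)$, and \eqref{eq:many} follows.

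For the second statement, take $k_T=k$ and let all other thresholds be $0$. Suppose that some matrix differs from $J$, and let $A_t$ be the last one that does. Then $f_t(S)=f^*_t(|S|)$ for non-empty $S$. The function $f^*_t$ is non-decreasing, it vanishes below $k$, and $f_t^*(k)=K_n(k,k)^{T-t}>0$. So it is a non-negative combination of the functions $i\mapsto\ind[i\ge\ell]$, $k\le\ell\le n$, in which $\ell=k$ has a positive coefficient. Theorem~\ref{thm:one} yields
\[ c_n(f_{t-1})=f_{t-1}([n])=\EE f^*_t(X_{A_t})>\EE f^*_t(X_J)=f^*_{t-1}(n). \]
Moreover, $\PP(X^*_{t-1}=n)=(n!/n^n)^{t-1}>0$. Iterating \eqref{eq:rec}, we conclude that
\begin{align*}
\PP(X_T\ge k)=c_n(f_0)&\ge\sum_i\PP(X^*_{t-1}=i)\,c_i(f_{t-1})\\
&>\sum_i\PP(X^*_{t-1}=i)\,f^*_{t-1}(i)=\PP(X^*_T\ge k). \qedhere
\end{align*}
\end{proof}

\section{Proof of Theorem~\ref{thm:lc}}\label{sec:4}

Write $\tau_k=\PP(X_T\ge k)$. Fix $L\ge2$ and add $L$ new states, by replacing each $A_t$ with its direct sum with the $L\times L$ identity matrix. A walk that starts in a new state stays there and meets no other walk. For the enlarged system, let $f(S)$ be the probability that at least $k+1$ walks are left at time $T$ when the starting set is $S$. Lemma~\ref{lem:closure} does not require evenness, and it shows that $f$ is admissible. Negative semidefiniteness is preserved under limits, so $Q^f_{R_0}$ is negative semidefinite.

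For distinct new states $u$ and $v$ we have
\[ f(R_0)=\tau_{k+1},\qquad f(R_0\cup\{u\})=\tau_k,\qquad f(R_0\cup\{u,v\})=\tau_{k-1}. \]
Summing the entries of $Q^f_{R_0}$ over all ordered pairs of new states gives
\[ L(L-1)\,\tau_{k+1}\tau_{k-1}+L\,\tau_{k+1}\tau_k-L^2\tau_k^2\le0 . \]
Dividing by $L^2$ and letting $L\to\infty$ proves the first statement.

Now consider a continuous-time chain on a finite set, with generator $\Gamma$. Its coalescing walks form a Markov chain on sets, in which $S$ jumps to $(S\setminus\{u\})\cup\{v\}$ at rate $\Gamma_{uv}$ for each $u\in S$ and $v\ne u$. Let $\widehat\Gamma$ be the generator of this chain, and fix a time $\theta>0$. For large $T$ the matrix $I+\frac\theta T\Gamma$ is stochastic. Take it for each of $A_1,\dots,A_T$. In a given step, two or more walks move with probability $O(T^{-2})$. The process \eqref{eq:process} therefore has transition matrix $I+\frac\theta T\widehat\Gamma+O(T^{-2})$, whose $T$-th power tends to $e^{\theta\widehat\Gamma}$. The inequality passes to the limit. \qed

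\section{A conjecture}\label{sec:5}

Theorem~\ref{thm:Mconvex} suggests that evenly coloured dice spread their outcomes over the colours more evenly than uniform dice do, however evenness is measured. For vectors with the same sum, write $\alpha\prec\beta$ if $\alpha$ is majorized by $\beta$. This means that, for each $\ell$, the $\ell$ largest entries of $\alpha$ add up to at most the sum of the $\ell$ largest entries of $\beta$.

\begin{conjecture}\label{conj}
For every even $m\times n$ stochastic matrix $A$, there is a coupling of $N_A$ and $N_J$ such that $N_A\prec N_J$ almost surely.
\end{conjecture}

Theorem~\ref{thm:Mconvex} gives $\PP(N_A\prec\lambda)\ge\PP(N_J\prec\lambda)$ for every $\lambda\in\mathbb{Z}_{\ge0}^n$ with sum $m$. This proves the conjecture whenever majorization is a total order on the partitions of $m$ into at most $n$ parts, in particular for $n=2$ and for $m\le5$. In general one needs the same inequality for unions of the sets $\{\alpha:\alpha\prec\lambda\}$. Such unions need not be M-convex, so our method does not apply to them. The conjecture would imply that the Shannon entropy of the observed colour frequencies $N_A/m$ is stochastically smallest for uniform dice.

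\end{document}
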